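# Optimal In-Context Learning of Autoregressive Processes with One Attention Layer: Width $d^r$ Buys Exactly the Moments of Order $r$

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention can collect the second moments of a prompt, and an MLP can turn them into the least-squares forecast of an autoregressive process. Least squares, however, is efficient only for Gaussian noise. We determine how much better any one-layer transformer can do. Consider $d$-dimensional VAR(1) prompts with heterogeneous second moments, smooth noise with exponential tails, and length $N$ equal to a large power of $d$. We prove that the smallest worst-case excess risk at width $d^\gamma$, $r<\gamma<r+1$, is $(1+o(1))\,d^2/(NJ_r)$. Here $J_r$ is the part of the Fisher information of the noise that moments of order at most $r$ can extract. The lower bound allows any number of softmax or linear heads, arbitrary token embeddings and an arbitrary output MLP, subject only to a mild bound on magnitudes. The method of moments is thus exactly optimal for one layer, and no polynomial width attains the Cramér–Rao bound on long prompts. Two layers attain it at width $3d^2$.

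## 1 Introduction

A transformer that learns in context acts as a statistical estimator, so it is natural to ask how good an estimator a given architecture can be. We study prompts $(x_1,\dots,x_N)$ generated by $x_{t+1}=Ax_t+\xi_{t+1}$ in $\mathbb R^d$. The matrix $A$ changes from prompt to prompt, and so does the covariance of the data. The task is to predict $x_{N+1}$.

Tseran and Imaizumi (2026) take asymptotic efficiency as the standard of optimality for this problem. For scalar Gaussian processes, they use an attention head to compute two second moments and an MLP to approximate the least-squares (OLS) forecast. They ask how heads and layers govern the complexity of the estimators a transformer can represent. They also suggest that softmax or multi-head attention could give access to statistics of order above two.

Higher-order statistics matter as soon as the noise is not Gaussian, because OLS is then inefficient. We answer the question in this setting, with exact constants.

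**Contributions**

- We find the minimax risk of one-layer transformers at every non-integer width exponent (Theorem 4.1). It is a staircase whose $r$-th step is the risk of the best estimator based on moments of order $r$.
- We show that $O(d^{r-1})$ ordinary softmax heads reach the $r$-th step, and that a second layer reaches full efficiency at width $3d^2$ (Lemma 4.3). This is an unconditional superpolynomial separation between one and two layers.
- We prove the lower bound for every predictor that combines tokens by an associative and commutative operation (Theorem 4.6). The main tool is an information inequality for such summaries (Lemma C.1).

## 2 Related work

**ICL of AR processes** Besides Tseran and Imaizumi (2026), the closest work is Cole et al. (2025). They construct linear transformers of logarithmic depth with risk $O(\log N/N)$, and prove an error floor for one linear attention layer. Zhou et al. (2025) quantify the finite-context cost of attention for AR($p$) forecasting. Zhang et al. (2024) and Barnfield et al. (2026) show that one attention layer fails when the covariance varies between prompts. These results concern Gaussian models and particular forms of attention. With a general MLP, one layer can compute OLS, and the question becomes whether it can do better.

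**Complexity of ICL estimators** Yan et al. (2026) study semiparametric efficiency of pretrained transformers. Lower bounds that allow arbitrary MLPs usually come from communication complexity, as in Sanford et al. (2024), whose rounding of attention outputs resembles our Lemma 4.5. Section 3.4 explains why a two-party argument does not suffice here. Staircases in polynomial degree are known for the approximation error of random-feature models (Ghorbani et al., 2021). Ours concerns statistical efficiency, with optimized features and a nonlinear readout.

**Moments and sufficient statistics** The quantities $J_r$ come from the theory of polynomial estimators (Kagan et al., 1974; Kagan, 1976). Our upper bounds use the one-step method of Le Cam (1956), developed for time series by Kreiss (1987). Under regularity conditions, exact sufficient statistics of fixed dimension exist only in exponential families (Koopman, 1936). Huggins et al. (2017) propose low-order moments as approximate sufficient statistics for generalized linear models. Theorem 4.6 shows that in our model no pooled summary of comparable size improves on such moments.

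**Techniques** Combining the van Trees inequality (Gill and Levit, 1995) with a bound on the Fisher information of a short message follows Barnes et al. (2020). Operator norms appear in memory lower bounds in Raz (2017). We also use the splitting of Markov kernels (Nummelin, 1978) and the product device of McLeish (1974).

## 3 Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The operator norm $\|\cdot\|_{\rm op}$ of a kernel is taken between the $L^2$ spaces of its two arguments. Constants $C$ do not depend on $d$. Throughout, $n=N-1$.

### 3.1 Autoregressive process

**Assumption 3.1 (Noise).** The noise coordinates are i.i.d. with a known density $f=e^{-U}$ that has mean zero, variance one and a finite exponential moment. The derivatives $U',U'',U'''$ exist and are bounded.

Examples are the standardized logistic and hyperbolic secant laws and their finite location mixtures. Let $\xi\sim f$. The score is $\psi=U'$ and the Fisher information is $\mathcal I=\mathbb E\psi(\xi)^2$.

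**Definition 3.2 (Information of order $r$).** Let $\psi_r$ be the orthogonal projection of $\psi$ in $L^2(f)$ onto the polynomials of degree at most $r-1$. Set $J_r=\mathbb E\psi_r(\xi)^2$.

The estimating function $\psi_r(x_{t+1}-Ax_t)x_t^\top$ has degree at most $r$ in the data, which explains the indexing. Integration by parts gives $\mathbb E[\psi P]=\mathbb EP'$ for polynomials $P$. Hence $J_1=0$, $J_2=1$, and each $J_r$ is a rational function of the moments of $f$. Polynomials are dense in $L^2(f)$, so $J_r\uparrow\mathcal I$. Since $\psi$ is bounded and nonconstant, $J_r<\mathcal I$ for every $r$.

For a stable matrix $A$, the prompt is drawn from the stationary solution of $x_{t+1}=Ax_t+\xi_{t+1}$. Its covariance solves $\Sigma=A\Sigma A^\top+I_d$.

### 3.2 In-context learning of an autoregressive process

**Heterogeneous second-order moments** Let $\mathcal A_\kappa$ be the set of stable $A$ with $\Sigma\preceq\kappa I_d$. The worst-case excess risk of a predictor $\hat x=\hat x(x_1,\dots,x_N)$ is
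$$\mathcal R(\hat x)=\sup_{A\in\mathcal A_\kappa}\mathbb E\|\hat x-Ax_N\|^2 .$$
All limits are taken as $d\to\infty$, with $N=\lfloor d^\beta\rfloor$ for a fixed $\beta$. We let $\kappa\to\infty$, arbitrarily slowly, with $\kappa\le d$.

Call a prompt *bounded* if $\max_t\|x_t\|\le d^2$. Rosenthal's inequality gives $\|x_t\|_k\le C_k\sqrt{\kappa d}\le C_kd$ for every $k$. Prompts are therefore bounded with probability $1-o(1)$, uniformly over $\mathcal A_\kappa$.

### 3.3 Model design

**Embeddings** As in Tseran and Imaizumi (2026), the tokens are the pairs $z_t=(x_t,x_{t+1})$, $1\le t\le n$, and the query is $x_N$.

**Transformer architecture** A head has scores $a_t=a(z_t,t,x_N)\in\mathbb R$ and vector values $v_t=v(z_t,t)$. Its output is
$$\frac1n\sum_ta_tv_t\quad\text{(linear)}\qquad\text{or}\qquad\frac{\sum_te^{a_t}v_t}{\sum_te^{a_t}}\quad\text{(softmax)}.$$
A one-layer transformer concatenates the outputs of its heads into $u\in\mathbb R^m$ and predicts $f_{\rm MLP}(u,x_N)$. We call $m$ its *width*.

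The functions $a$, $v$ and $f_{\rm MLP}$ are arbitrary measurable maps, and may depend on $d$, $N$ and $f$. This covers positional encodings and MLPs of any size before and after attention. The VAR(1) architecture of Tseran and Imaizumi has width $O(d^2)$.

We impose one condition, without which a single real number could encode the whole prompt. Let $\Lambda=d^{\log d}$. On bounded prompts, all scores and value coordinates are at most $\Lambda$ in magnitude, and
$$\|f_{\rm MLP}(u',x_N)-f_{\rm MLP}(u,x_N)\|\le\Lambda\|u'-u\|\quad\text{whenever }\|u'-u\|\le1. \tag{1}$$

A two-layer transformer has a second group of heads, whose scores and values may also depend on the output of the first group. Its width is the total over both groups.

Let $\mathcal R_1(m)$ and $\mathcal R_2(m)$ be the infima of $\mathcal R$ over one- and two-layer transformers of width at most $m$. Let $\mathcal R_*$ be the infimum over all predictors.

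### 3.4 Challenges of the problem

Storage is not the obstacle. Two parties holding half of the prompt each could exchange efficient estimates of $A$ using about $d^2$ numbers. A lower bound above $d^2$ must use the fact that each token is encoded without knowledge of the others.

Counting the dimension of a feature space is not enough either. The readout is nonlinear and the features depend on $N$, so no central limit theorem is available for $u$. In addition, the scores depend on the query, which carries information about $A$.

## 4 The optimal estimator at each width

**Theorem 4.1 (Width determines the order of moments).** *Assume the setup of Section 3. For each integer $r\ge1$ there is $\beta_0(r)$ such that, for all $\beta\ge\beta_0(r)$ and $r<\gamma<r+1$,*
$$\lim_{d\to\infty}\frac N{d^2}\,\mathcal R_1(d^\gamma)=\frac1{J_r},$$
*where $1/J_1=\infty$. In contrast,*
$$\lim_{d\to\infty}\frac N{d^2}\,\mathcal R_2(3d^2)=\lim_{d\to\infty}\frac N{d^2}\,\mathcal R_*=\frac1{\mathcal I}<\frac1{J_r}.$$

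**Remark 4.2 (Interpretation of Theorem 4.1).** Up to width $d^{3-\epsilon}$, no one-layer transformer improves on OLS, however far the noise is from Gaussian. For symmetric noise $J_3=1$, so this holds up to width $d^{4-\epsilon}$. Each further order of moments costs one more power of $d$. For logistic noise, $J_2=J_3=1$, $J_4=J_5=115/108$ and $\mathcal I=\pi^2/9$.

The gap between one and two layers can be arbitrarily large. Multiply the logistic density by $2+\cos(kx)$, then normalize and standardize. As $k\to\infty$ the moments converge, so $J_r$ stays bounded, while $\mathcal I\to\infty$.

**Proof outline** The proof has three steps.

1. We construct the optimal predictors (Lemma 4.3).
2. We reduce every one-layer transformer to a sum in a finite commutative semigroup (Lemma 4.5).
3. We show that such a sum loses the part of the score orthogonal to low-degree polynomials (Theorem 4.6).

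### Step 1. Attention realizes the moment estimators

Let $\hat\Sigma$ be the Frobenius projection of $\frac1n\sum_tx_tx_t^\top$ onto $\{V:V\succeq I_d\}$. For a function $\chi$ applied coordinatewise, with $J=\mathbb E\chi(\xi)^2$, define
$$\hat A=\frac1n\sum_tx_{t+1}x_t^\top\hat\Sigma^{-1},\qquad
\hat x_\chi=\Big(\hat A+\frac1{nJ}\sum_t\chi(x_{t+1}-\hat Ax_t)\,x_t^\top\hat\Sigma^{-1}\Big)x_N. \tag{2}$$

**Lemma 4.3 (Upper bounds).** *Let $r\ge2$, and let $\beta$ be large enough in terms of $r$.*

*(a) A one-layer transformer of width $O(d^r)$ has risk at most $(1+o(1))d^2/(NJ_r)$. It can use either one linear head with monomial values, or $O(d^{r-1})$ softmax heads with linear scores and values $z_t$.*

*(b) A two-layer transformer of width $3d^2$ has risk at most $(1+o(1))d^2/(N\mathcal I)$.*

The predictors are $\hat x_{\psi_r}$ and $\hat x_\psi$. The proof is in Appendix A.

### Step 2. Reduction to pooled predictors

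**Definition 4.4 (Pooled predictor).** A pooled predictor with $M$ bits is a function of $x_N$ and
$$S=\bigoplus_{t=1}^n\varphi_t(z_t;x_N),$$
where the measurable maps $\varphi_t$ take values in a commutative semigroup $(\mathbb S,\oplus)$ with at most $2^M$ elements.

**Lemma 4.5 (Attention is pooling).** *On bounded prompts, a one-layer transformer of width $m\le d^\gamma$ is within $1/N$ of a pooled predictor with $O(m\log^2d)$ bits, for all large $d$.*

The proof is in Appendix B.

### Step 3. Pooling retains only low-order information

**Theorem 4.6 (Lower bound).** *Let $r\ge1$, $\gamma<r+1$ and $\beta\ge\max(10,2r+5)$. Suppose that, on bounded prompts, $\hat x$ is within $1/N$ of a pooled predictor with at most $d^\gamma$ bits. Then*
$$\liminf_{d\to\infty}\frac N{d^2}\mathcal R(\hat x)\ge\frac1{J_r}.$$
*For arbitrary predictors, the same bound holds with $\mathcal I$ in place of $J_r$.*

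The proof is in Appendices C–E. Its idea is that a fraction $d^{-o(1)}$ of the tokens can be regarded as drawn from a law that does not depend on the hidden part of the task. By commutativity, these tokens can be summed first. Their sum holds at most $M$ bits about them, and *which* information it holds cannot depend on the hidden part of the task.

On the other hand, the useful statistic built from $\psi-\psi_r$ spreads over at least $d^{r+1}$ directions as the task varies. A factor $d^r$ comes from an unknown row of $A$. The last factor $d$ comes from heterogeneity: the ideal weight of token $t$ is $x_t^\top\Sigma^{-1}x_N$, and a head does not know $\Sigma$.

*Proof of Theorem 4.1.* Lemma 4.3 gives the upper bounds. For the lower bounds, apply Lemma 4.5 and then Theorem 4.6 with an exponent between $\gamma$ and $r+1$. ∎

## 5 Discussion

Collecting moments with attention and combining them with an MLP is the best use of one layer in this problem. Softmax heads do give access to higher moments, as Tseran and Imaizumi suggested. At a given width exponent, however, they do no better than plain averages of monomials. A second layer removes the restriction because it lets each token be encoded in the light of a preliminary estimate.

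### 5.1 Limitations

The theorem concerns the best parameters of an architecture. The lower bound therefore applies to every training method, but we do not prove that training finds our constructions. The risk is a worst case over tasks, and the noise density is known. The bounded-score assumption excludes Gaussian-like tails. We do not treat integer exponents $\gamma$, and $\beta_0(r)$ is not optimized. Some lower bound on $N$ is necessary, since width $Nd$ suffices to store the prompt.

### 5.2 Extension to other architectures

Theorem 4.6 uses only Definition 4.4. It also covers finite-precision hard attention, max pooling, additive sketches and any combination of them.

### 5.3 Future work

It remains to describe the transition at width $\Theta(d^r)$, and to find the smallest prompt length at which each step appears.

## References

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21.

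Barnfield, N., Sen, S., and Sur, P. (2026). Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872.

Cole, F., Zhao, Y., Lu, Y., and Zhang, T. (2025). In-context learning of linear dynamical systems with transformers: Approximation bounds and depth-separation. *NeurIPS*.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Huggins, J. H., Adams, R. P., and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Kagan, A. M. (1976). Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments. *Problemy Peredachi Informatsii*, 12(2).

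Kagan, A. M., Klebanov, L. B., and Fintushal, S. M. (1974). Asymptotic behaviour of the polynomial Pitman estimators. *Zapiski Nauchnykh Seminarov LOMI*, 43.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Transactions of the AMS*, 39.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Annals of Statistics*, 15.

Le Cam, L. (1956). On the asymptotic theory of estimation and testing hypotheses. *Third Berkeley Symposium*.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability*, 2.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.

Sanford, C., Hsu, D., and Telgarsky, M. (2024). One-layer transformers fail to solve the induction heads task. arXiv:2408.14332.

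Tseran, H. and Imaizumi, M. (2026). Optimal in-context learning of autoregressive processes under heterogeneous second-order moments of the prompts. *NeurIPS*.

Yan, H., Zhu, J., Shi, C., and Wang, T. (2026). Can pretrained Transformers deliver semiparametrically efficient inference? arXiv:2611.27666.

Zhang, R., Frei, S., and Bartlett, P. L. (2024). Trained transformers learn linear models in-context. *JMLR*, 25.

Zhou, Y., Wang, Y., Goel, S., and Zhang, A. R. (2025). Why and when do transformers fail to forecast time series in-context? arXiv:2510.09776.

# Appendix

- Appendix A proves the upper bounds.
- Appendix B proves the reduction to pooled predictors.
- Appendix C proves the information inequality for pooling.
- Appendix D proves the lower bound.
- Appendix E proves two kernel estimates used in Appendix D.

## A Proof of the upper bounds (Lemma 4.3)

Write $Y=O^*(a)$ if $\|Y\|_k\le C_kd^{c}a$ for every $k$, uniformly over $\mathcal A_\kappa$, with an exponent $c$ that depends only on $r$. In particular, $\max_t\|x_t\|=O^*(1)$.

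**Part I. Risk of the predictor (2).** Let $\chi$ be $\psi_r$ or $\psi$. In both cases $\mathbb E\chi=0$ and $\mathbb E\chi'=\mathbb E[\chi\psi]=J$.

Put $V=\frac1n\sum_tx_tx_t^\top$. By the recursion, $E=V-AVA^\top-I_d$ is a martingale average plus a boundary term. Burkholder's inequality gives $E=O^*(n^{-1/2})$. Since $V-\Sigma=\sum_{k\ge0}A^kE(A^k)^\top$, we have $\|V-\Sigma\|\le\kappa\|E\|$.

The projection is a contraction, and $\Sigma,\hat\Sigma\succeq I_d$. Therefore $\hat\Sigma^{-1}-\Sigma^{-1}$ and $\hat A-A$ are $O^*(n^{-1/2})$. So are the martingale averages of $\chi(\xi_{t+1})x_t^\top$ and $(\chi'(\xi_{t+1,i})-J)x_tx_t^\top$. Since $\chi''$ has polynomial growth, Taylor's formula gives
$$\frac1n\sum_t\chi(x_{t+1}-\hat Ax_t)x_t^\top=\frac1n\sum_t\chi(\xi_{t+1})x_t^\top-J(\hat A-A)\Sigma+O^*(1/n).$$
Substitute this in (2) and drop the last $d^2$ summands:
$$\hat x_\chi-Ax_N=Zx_N+O^*(1/n),\qquad Z=\frac1{nJ}\sum_{t\le n-d^2}\chi(\xi_{t+1})x_t^\top\Sigma^{-1}.$$

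From $A\Sigma A^\top\preceq(1-1/\kappa)\Sigma$ we get $\|A^{d^2}\|^2\le de^{-d}$. Write $x_N=A^{d^2}x_{N-d^2}+x'$. The vector $x'$ is independent of $Z$ and has covariance at most $\Sigma$, so
$$\mathbb E\|Zx'\|^2\le\mathbb E\operatorname{tr}(Z\Sigma Z^\top)\le\frac{d^2}{nJ}.$$
Thus $\|\hat x_\chi-Ax_N\|_2\le d/\sqrt{nJ}+Cd^c/n$. The second term is negligible when $\beta>2c$.

**Part II. One layer.** For $\chi=\psi_r$, the predictor (2) depends only on $x_N$ and the $O(d^r)$ empirical moments of $z_t$ of order at most $r$. As a function of these moments, it is locally Lipschitz with a constant polynomial in $d$ and in the size of its arguments. One linear head with score $1$ and monomial values supplies the moments.

For the softmax version, let $K(\lambda)=\log\frac1n\sum_te^{\lambda\cdot z_t}$. For each multi-index $\mathbf j\in\mathbb N^{2d}$ with $|\mathbf j|\le r-1$, use a head with score $\mathbf j\cdot z_t/n$ and value $z_t$. It outputs $\nabla K(\mathbf j/n)$.

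Each $k$-th partial derivative of $K$ is a cumulant of a reweighted empirical law, and is bounded by $C_k\max_t\|z_t\|^k$. Forward differences of the head outputs therefore give all empirical cumulants of order at most $r$ with error $O^*(1/n)$. Moments are fixed polynomials in cumulants, so the prediction changes by $O^*(1/n)$.

In both versions, all magnitudes and Lipschitz constants on bounded prompts are polynomial in $d$, as Section 3.3 requires.

**Part III. Two layers.** The first layer has constant scores and supplies the averages of $x_tx_t^\top$ and $x_{t+1}x_t^\top$ to every token. The second averages $\psi(x_{t+1}-\hat Ax_t)x_t^\top$. This computes $\hat x_\psi$ at width $3d^2$. ∎

## B Proof of the reduction to pooled predictors (Lemma 4.5)

All rounding below is to multiples of $\Lambda^{-4}$. Rounded numbers are added in a cyclic group of order $\Lambda^{O(1)}$, large enough to prevent overflow on bounded prompts. For a linear head, round and add the coordinates of $a_tv_t$.

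For a softmax head, put $\lambda=4\log\Lambda$ and give token $t$ the level $k_t=\lfloor a_t/\lambda\rfloor$. Let $y_t$ be the rounding of $e^{a_t-\lambda k_t}(1,v_t)$. Represent a nonempty collection of tokens by $(k,y,y')$, where $k$ is its top level and $y,y'$ are the sums of the $y_t$ at levels $k$ and $k-1$.

Two triples are merged by taking the larger top level and adding their contributions at that level and the one below. This operation is associative and commutative. There are $O(\Lambda)$ levels, after clipping scores to $[-\Lambda,\Lambda]$.

For the whole prompt, $y+e^{-\lambda}y'$ approximates $e^{-\lambda k}\sum_te^{a_t}(1,v_t)$ to within $2n\Lambda^{-3}$ per coordinate. The first coordinate of the latter vector is at least one. Division therefore recovers the head output to within $Cn\Lambda^{-2}$ per coordinate.

The product of these semigroups has $O(m\log\Lambda)$ bits. By (1), the prediction changes by at most $Cn\sqrt m/\Lambda\le1/N$. ∎

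## C An information inequality for pooling

**Setting.** Let $\theta\sim\pi$. Given $\theta$, let $e_1,\dots,e_n$ be a Markov chain. Its initial law and transition kernels have densities in $[e^{-\nu},e^{\nu}]$ with respect to a probability measure $P_\theta$, where $\nu\le1/2$.

Let $Q$ be a probability measure on a set $\Omega$, neither of which depends on $\theta$. Suppose that the restriction of $P_\theta$ to $\Omega$ has density $\ell_\theta$ with respect to $Q$, and that for some $\varepsilon\in(0,1)$,
$$Q(\ell_\theta<4\varepsilon)\le n^{-2}\quad\text{for every }\theta. \tag{3}$$

Let $S=\bigoplus_{t=1}^n\varphi_t(e_t,e_{t+1},e_{t+2})$, with arguments beyond $n$ omitted. The maps $\varphi_t$ do not depend on $\theta$. They take values in a commutative semigroup of size at most $2^M$, where $M\ge1$.

For $3\le t\le n-3$, call $\mathbf e_t=(e_{t-2},\dots,e_{t+3})$ a *block*. Split the coordinates of a block as $\mathbf e=(\mathbf e^{\rm in},\mathbf e^{\rm out})$. We require that the inner coordinates belong to the two middle states and that $Q^{\otimes6}=Q_{\rm in}\otimes Q_{\rm out}$. Write $\mathcal F_t=\sigma(\theta,e_1,\dots,e_t)$.

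**Lemma C.1 (Pooling inequality).** *Let $H(\theta,\mathbf e)$ vanish off $\Omega^6$, and put $L=H\,\ell_\theta^{\otimes6}$. Assume:*

*(a) $\int H^4dP_\theta^{\otimes6}\le C_1$ and $\int L^4dQ^{\otimes6}\le C_1$ for every $\theta$.*

*(b) $\int L\,dQ_{\rm in}=0$ for all $\theta$ and $\mathbf e^{\rm out}$.*

*(c) There is a kernel $\tilde L$ with $\|L-\tilde L\|_{L^2(\pi\otimes Q^{\otimes6})}\le\alpha\le1$ and $\int\rho(o)^2Q_{\rm out}(do)\le\bar\rho^2$. Here $\rho(o)$ is the norm of $\tilde L$, with $\mathbf e^{\rm out}=o$ fixed, as an operator from $L^2(Q_{\rm in})$ to $L^1(\pi)$.*

*Then $X=\sum_t\big(H(\theta,\mathbf e_t)-\mathbb E[H(\theta,\mathbf e_t)\mid\mathcal F_{t-3}]\big)$ satisfies*
$$\mathbb E\big|\mathbb E[X\mid\theta,S]\big|\le C\sqrt n\Big(\nu+\varepsilon^{-3}\big(\alpha+\bar\rho\sqrt M\big)\Big)+C\varepsilon^{-6}\alpha^{-2}M,$$
*where $C$ depends only on $C_1$.*

*Proof.* Norms and inner products of kernels refer to $\pi\otimes Q^{\otimes6}$.

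**Part I. Regularizing $\tilde L$.** The set of blocks with $\|\tilde L(\cdot,\mathbf e)\|_{L^2(\pi)}>\alpha^{-2}$ has measure at most $C\alpha^4$. Set $\tilde L=0$ there. By (a) and Hölder's inequality, the error in (c) is now at most $C\alpha$.

Next subtract $\int\tilde L\,dQ_{\rm in}$ from $\tilde L$. By (b), this does not increase the error. Both operations compose $\tilde L$ with a contraction of $L^2(Q_{\rm in})$, so neither increases $\rho(o)$. We may thus assume
$$\int\tilde L\,dQ_{\rm in}=0,\qquad\sup_{\mathbf e}\|\tilde L(\cdot,\mathbf e)\|_{L^1(\pi)}\le2\alpha^{-2}. \tag{4}$$

**Part II. Influence of a block.** Let $F=F(\theta,S)$ be the sign of $\mathbb E[X\mid\theta,S]$. We must bound $\mathbb E[XF]$. Put
$$G_t=\mathbb E[F\mid\mathcal F_{t+3}]-\mathbb E[F\mid\mathcal F_{t-3}].$$
Then $\mathbb E[XF]=\sum_t\mathbb E[H(\theta,\mathbf e_t)G_t]$. Orthogonality of martingale increments gives $\sum_t\mathbb EG_t^2\le6$.

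Run the chain to time $t-3$, set the next six states equal to $\mathbf e$, and continue the chain from the last of them. Let $u_t(\theta,\mathbf e)$ be the resulting mean of $F$, minus $\mathbb E[F\mid\theta]$. Equivalently, $u_t$ is $G_t$ averaged over $e_1,\dots,e_{t-3}$ with the block held at $\mathbf e$.

Given $\mathcal F_{t-3}$, the block has density in $[e^{-6\nu},e^{6\nu}]$ with respect to $P_\theta^{\otimes6}$. The Cauchy–Schwarz and Jensen inequalities give
$$\big|\mathbb E[H(\theta,\mathbf e_t)G_t]-\langle L,u_t\rangle\big|\le C\nu\|G_t\|_2,\qquad\iint u_t^2\,dP_\theta^{\otimes6}d\pi\le C\,\mathbb EG_t^2.$$
By (3) and $|u_t|\le2$, we have $\|u_t\|^2\le C\varepsilon^{-6}\mathbb EG_t^2+24n^{-2}$. Summing over $t$,
$$\mathbb E[XF]\le\sum_t\langle\tilde L,u_t\rangle+C\sqrt n\,(\nu+\varepsilon^{-3}\alpha). \tag{5}$$

**Part III. States that do not depend on $\theta$.** Let $Q_\theta=Q(\cdot\mid\ell_\theta\ge4\varepsilon)$. The initial law and each transition kernel dominate $\varepsilon Q_\theta$, so each can be written as $\varepsilon Q_\theta+(1-\varepsilon)R_\theta$ with a residual kernel $R_\theta$.

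Replace $Q_\theta$ by $Q$ in these mixtures. Each step changes by at most $n^{-2}$ in total variation. Each $u_t$ therefore changes uniformly by at most $4/n$, and the sum in (5) changes by at most $C$.

Write $\mathbb E^*$ and $u_t^*$ for the new chain, keeping the same function $F$. At every step of this chain, an independent coin of bias $\varepsilon$ decides whether the state is drawn from $Q$. Call a block *fresh* if all six of its states are drawn this way. Since $\tilde L$ is centered,
$$\varepsilon^6\langle\tilde L,u_t^*\rangle=\mathbb E^*\big[\mathbf 1\{\mathbf e_t\text{ is fresh}\}\,\tilde L(\theta,\mathbf e_t)F\big]. \tag{6}$$

**Part IV. Summing the fresh blocks first.** Fix a residue class of $t$ modulo $6$, so that its blocks are disjoint. Let $\mathcal T$ index the fresh blocks in this class, and let $O=(\mathbf e_t^{\rm out})_{t\in\mathcal T}$. Given $\mathcal T$, these blocks are i.i.d. with law $Q^{\otimes6}$. Together with $\mathcal T$, they are independent of $\theta$. An empty $\mathcal T$ contributes nothing below. Otherwise define
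$$Y=\bigoplus_{t\in\mathcal T}\ \bigoplus_{l=t-2}^{t+1}\varphi_l(e_l,e_{l+1},e_{l+2}).$$
This is a function of the fresh blocks alone. It contains every term of $S$ that involves one of their middle states.

Let $E^\circ$ be the collection of all states other than these middle states. By commutativity, $S$ is a function of $(\mathcal T,Y,E^\circ)$.

The inner coordinates of the fresh blocks are not used to generate any other state. Given $(\mathcal T,O)$, they are therefore independent of $(\theta,E^\circ)$. It follows that the law of $\mathbf e_t^{\rm in}$ given $(\theta,\mathcal T,O,E^\circ,Y)$ equals its law given $(\mathcal T,O,Y)$. Let $\mu_t$ be the density of this law with respect to $Q_{\rm in}$. The triple $(\mathcal T,O,Y)$, and hence $\mu_t$, is independent of $\theta$.

Put $\mathsf h_t^2=\int(\sqrt{\mu_t}-1)^2dQ_{\rm in}$, which is at most $\int\mu_t\log\mu_t\,dQ_{\rm in}$. Given $(\mathcal T,O)$, the inner coordinates of different blocks are independent. Their mutual informations with $Y$ thus sum to at most the entropy of $Y$, so
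$$\mathbb E^*\sum_{t\in\mathcal T}\mathsf h_t^2\le M.$$

Now use (4) and the identity $\mu_t-1=2(\sqrt{\mu_t}-1)+(\sqrt{\mu_t}-1)^2$:
$$
\begin{aligned}
\Big|\mathbb E^*\Big[F\sum_{t\in\mathcal T}\tilde L(\theta,\mathbf e_t)\Big]\Big|
&\le\mathbb E^*\sum_{t\in\mathcal T}\int\Big|\int\tilde L(\theta,\cdot,\mathbf e_t^{\rm out})(\mu_t-1)\,dQ_{\rm in}\Big|\,\pi(d\theta)\\
&\le\mathbb E^*\sum_{t\in\mathcal T}\big(2\rho(\mathbf e_t^{\rm out})\mathsf h_t+2\alpha^{-2}\mathsf h_t^2\big)\\
&\le2\bar\rho\sqrt{\varepsilon^6nM}+2\alpha^{-2}M.
\end{aligned}
$$
Sum over the six classes and combine with (5) and (6). ∎

## D Proof of the lower bound (Theorem 4.6)

Fix $\delta\in(0,1/10)$. We will choose a function $\eta$ and large constants $R,T,\sigma$, in that order, depending only on $\delta,f,r$. Constants $C$ may depend on these choices. All $o(1)$ terms are uniform over predictors and over the row index $i$ below. The summary $S$ is that of the pooled predictor.

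### Part I. The hard tasks

Put $p=\lfloor\delta^2d\rfloor$ and $d'=d-2p$. Write $x=(h,w)$, with $h=(h',h'')\in\mathbb R^p\times\mathbb R^p$ and $w\in\mathbb R^{d'}$. Draw
$$A=\begin{pmatrix}0&0\\B&\Delta\end{pmatrix},\qquad B=(B',B''),$$
with independent entries as follows.

- The entries of $B'$ are uniform on $\{\pm\sigma/\sqrt p\}$.
- The entries of $B''$ are $\mathcal N(0,\sigma^2/p)$.
- The entries of $\Delta$ have density proportional to $\cos^2(\delta\sqrt n\,y/2)$ on $|y|\le\pi/(\delta\sqrt n)$. This density has Fisher information $\delta^2n$.

The event $\mathcal E=\{\|B\|\le C\}$ has probability $1-o(1)$ for a suitable $C$. On it, $\|A\|\le C$ and $\|A^2\|=o(1)$, so $A\in\mathcal A_\kappa$ for large $d$.

The vectors $h_t$ are pure noise. From now on, $\xi_t$ denotes the noise in $w_t$. Put $\bar w=w\mathbf 1\{\|w\|\le d^2\}$. We work in the *auxiliary model*
$$w_t=Bh_{t-1}+\Delta\bar w_{t-1}+\xi_t\quad(2\le t\le n),\qquad w_t=Bh_{t-1}+\xi_t\quad(t=1,N).$$
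All moments of $\|w_t\|/\sqrt d$ are bounded in this model. Since $\beta\ge10$, for large $d$ we have
$$\sum_j|(\Delta\bar w)_j|\le1/d\quad\text{for every }w. \tag{7}$$

Because $U$ is Lipschitz, removing such a drift changes a transition density by a factor in $[e^{-C/d},e^{C/d}]$. On $\mathcal E$, the true process satisfies $\max_{0\le t\le N}\|w_t\|\le d^2$ with probability $1-o(1)$. On such paths the two models differ in only two transitions. Their total variation distance is therefore $o(1)$, uniformly on $\mathcal E$.

### Part II. The van Trees inequality

Fix a row $i\le d'$. Let $\mathcal C$ be generated by $B$, the rows of $\Delta$ other than $\Delta_i$, and $h_{N-1},h_N,w_N$. It is independent of $\Delta_i$. Let $\mathcal S=\sigma(S,\mathcal C,\Delta_i)$.

Write $\zeta=\xi_N$, and let $v$ be the projection of $\zeta$ onto $\operatorname{range}(B)^\perp$. Then $v$ is $\mathcal C$-measurable, and
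$$(1-4\delta^2)d\le\mathbb E[v\cdot w_N]=\mathbb E\|v\|^2\le d.$$
The derivative of the log-likelihood with respect to $\Delta_i$ in direction $v$ is
$$W=\sum_{t=1}^{n-1}\psi(\xi_{t+1,i})\,v\cdot\bar w_t.$$
The corresponding derivative $W_0$ of the log-prior has $\|W_0\|_2\le\delta\sqrt{nd}$.

Let $Z_i=\sqrt{n/d}\;\Delta_i\cdot w_N$, and let $\hat Z$ be any bounded function of $(S,\mathcal C)$. Integration by parts in $\Delta_i$ gives
$$\mathbb E[(\hat Z-Z_i)(W+W_0)]=\sqrt{n/d}\;\mathbb E[v\cdot w_N].$$
Since $\hat Z-Z_i$ is $\mathcal S$-measurable, we may replace $W$ by $\mathbb E[W\mid\mathcal S]$. The Cauchy–Schwarz inequality yields
$$\|\hat Z-Z_i\|_2\ge\frac{1-4\delta^2}{\|\mathbb E[W\mid\mathcal S]\|_2/\sqrt{nd}+\delta}. \tag{8}$$
Parts III–V prove that
$$\frac{\|\mathbb E[W\mid\mathcal S]\|_2}{\sqrt{nd}}\le\sqrt{J_r}+(3\sqrt{\mathcal I}+7)\delta+o(1). \tag{9}$$

### Part III. What the query leaves hidden

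Let $g=h''_{N-1}$. Let $\mathcal K$ be generated by:

- $\Delta$, $h_{N-1}$, $h_N$, $w_N$ and the row $B''_i$;
- for each $j\ne i$, the row $B'_j$, the projection of $B''_j$ onto $g^\perp$, and $\zeta_j\mathbf 1\{|\zeta_j|>R\}$.

Define the hidden parameter $\theta=(b,c)$ by
$$b=(\sqrt p/\sigma)B'_i\in\{\pm1\}^p,\qquad c_j=\zeta_j-\mathbb E[\zeta_j\mid\mathcal K]\quad(j\ne i),\qquad c_i=0.$$
For $j\ne i$, the sum $B''_j\cdot g+\zeta_j$ is $\mathcal K$-measurable. Hence
$$B''_j=\mathbb E[B''_j\mid\mathcal K]-c_j\,g/\|g\|^2, \tag{10}$$
and $\mathcal S=\sigma(\mathcal K,\theta,S)$. By independence of the rows, $b$ and the $c_j$ are independent given $\mathcal K$. Each $c_j$ is conditionally centered, with $|c_j|\le2R$, and $\mathbb E\|c\|^2\le d$.

The event $\mathcal G=\{\|g\|^2\ge p/2,\ \|h'_{N-1}\|^2\le2p\}$ belongs to $\mathcal K$ and has probability $1-o(1)$.

On $\mathcal G$, the information about $\zeta_j$ in $\mathcal K$ consists of $\zeta_j\mathbf 1\{|\zeta_j|>R\}$ and an observation of $\zeta_j$ in Gaussian noise of variance at least $\sigma^2/2$. As $\sigma\to\infty$, that observation becomes uninformative on $\{|\zeta_j|\le R\}$. The conditional mean then tends in $L^2$ to $\mathbb E[\zeta_j\mid\zeta_j\mathbf 1\{|\zeta_j|>R\}]$, which tends to zero in $L^2$ as $R\to\infty$.

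Taking $R$ and then $\sigma$ large, we obtain $\mathbb E\|\zeta-c\|^2\le\delta^2d$ for large $d$. Also $\mathbb E\|\zeta-v\|^2\le2p$. Therefore
$$\mathbb E\|v-c\|^2\le9\delta^2d. \tag{11}$$

Now condition on $\mathcal K$, on the event $\mathcal G$. Let $B_0$ have $i$-th row $(0,B''_i)$ and other rows $\mathbb E[B_j\mid\mathcal K]$. Define
$$e_t=(h_{t-1},\omega_t),\qquad\omega_t=w_t-B_0h_{t-1},\qquad1\le t\le n.$$
The query is fixed, and the token $z_t$ is a function of $(e_t,e_{t+1},e_{t+2})$ that does not depend on $\theta$. Thus $S$ has the form required in Appendix C.

For a state $e=(h,\omega)$, put $s=\sigma\,b\cdot h'/\sqrt p$ and $\tau=g\cdot h''/\|g\|^2$. By (10), the residual $\xi^\circ(e)=w-Bh$ has coordinates
$$\xi_i^\circ=\omega_i-s,\qquad\xi_j^\circ=\omega_j+\tau c_j\quad(j\ne i).$$
Let $P_\theta$ be the law of $e$ under which $(h,\xi^\circ)$ has i.i.d. coordinates with density $f$. Given $\theta$, the sequence $(e_t)$ is Markov. By (7), it satisfies the density condition of Appendix C with $\nu=C/d$.

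Let $Q_0$ be the law under which $(h,\omega)$ has i.i.d. coordinates with density $f$. Put $\Omega=\{|\tau|\le T/\sqrt p\}$ and $Q=Q_0(\cdot\mid\Omega)$. Chebyshev's inequality gives $Q_0(\Omega)=P_\theta(\Omega)\ge1-2/T^2\ge1/2$. We have
$$\ell_\theta=Q_0(\Omega)\,\ell'\ell'',\qquad\ell'=\frac{f(\omega_i-s)}{f(\omega_i)},\qquad\ell''=\prod_{j\ne i}\frac{f(\omega_j+\tau c_j)}{f(\omega_j)}.$$

On $\Omega$ we have $\tau^2\|c\|^2\le C$. Assumption 3.1 then gives
$$|\log\ell'|\le C|s|,\qquad\Big|\log\ell''+\tau\sum_jc_j\psi(\omega_j)\Big|\le C.$$
Under $Q$, apply Bernstein's inequality to $s$. Given $\tau$, apply Hoeffding's inequality to the sum, whose terms are independent, bounded and centered. Since $\log n=o(p)$, condition (3) holds with
$$\varepsilon=e^{-C\sqrt{\log n}}=d^{-o(1)}. \tag{12}$$
The same bounds show that each fixed moment of $\ell'$ and $\ell''$ under $Q$ is bounded, uniformly in $\theta$, for large $d$.

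### Part IV. Splitting the score

Since $v\perp\operatorname{range}(B)$, (7) and (11) give $\|v\cdot\bar w_t-c\cdot\xi_t\|_2\le(3\delta+o(1))\sqrt d$. By orthogonality of martingale differences,
$$\frac W{\sqrt d}=\sum_t\psi_r(\xi_{t+1,i})\frac{c\cdot\xi_t}{\sqrt d}+\sum_tD_t+\mathrm{Err},\qquad D_t=(\psi-\psi_r)(\xi_{t+1,i})\frac{c\cdot\xi_t}{\sqrt d}, \tag{13}$$
with $\|\mathrm{Err}\|_2\le(3\delta+o(1))\sqrt{n\mathcal I}$. The first sum has $L^2$ norm at most $\sqrt{nJ_r}$. We next approximate $D_t$ by a function suited to Lemma C.1.

Choose $\eta$ with $\eta f\in C_c^\infty(\mathbb R)$ such that
$$\|\eta-(\psi-\psi_r)\|_{L^2(f)}\le\delta,\qquad\int y^j\eta(y)f(y)\,dy=0\quad(0\le j<r). \tag{14}$$
This is possible because a dense linear subspace has dense intersection with every closed subspace of finite codimension. Put
$$k(y,s)=\mathbf 1\{|y|\le T\sigma\}\exp\Big(\frac{s^2-y^2}{2\sigma^2}\Big).$$
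For a block $\mathbf e=(e^{(1)},\dots,e^{(6)})$, define
$$H(\theta,\mathbf e)=\mathbf 1_{\Omega^6}(\mathbf e)\;\eta\big(\xi_i^\circ(e^{(4)})\big)\;k\big(\omega_i^{(4)},s^{(4)}\big)\;\frac{c\cdot\xi^\circ(e^{(3)})}{\sqrt d}.$$
Set $H=0$ off $\mathcal G$.

Let $D^\circ(\theta,\mathbf e_t)$ be $D_t$ with $\xi^\circ$ in place of $\xi$. By (7), $\|D_t-D^\circ(\theta,\mathbf e_t)\|_2=o(1)$. Independence under $P_\theta^{\otimes6}$ gives
$$\int(D^\circ-H)^2dP_\theta^{\otimes6}=\frac{\|c\|^2}d\;\mathbb E\Big[\big((\psi-\psi_r)(\xi)-\mathbf 1_{\Omega^6}\,\eta(\xi)k(s+\xi,s)\big)^2\Big],$$
where $\xi\sim f$ is independent of $(s,\mathbf 1_{\Omega^6})$ and $\mathbb Es^2=\sigma^2$.

For $\xi$ in the support of $\eta$, the two indicators equal one except with probability $O(T^{-2})$. When they do, $k(s+\xi,s)=1+O(T/\sigma)$. For $T$ and then $\sigma$ large, (14) bounds the last expectation by $4\delta^2$.

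Blocks have density $1+O(1/d)$ with respect to $P_\theta^{\otimes6}$. The complement of $\mathcal G$ contributes $o(1)$, because $\|D_t\|_4\le C$. Hence $\|D_t-H(\theta,\mathbf e_t)\|_2\le2\delta+o(1)$.

Define $X$ as in Lemma C.1, with $\mathcal K$ included in the filtration. Since $\mathbb E[D_t\mid\mathcal F_{t-3}]=0$, the difference between $D_t$ and the $t$-th term of $X$ also has norm at most $2\delta+o(1)$. These differences are orthogonal at lags of six or more. Consequently
$$\Big\|\sum_tD_t-X\Big\|_2\le(2\sqrt{11}\,\delta+o(1))\sqrt n\le(7\delta+o(1))\sqrt n. \tag{15}$$

### Part V. The summary loses $X$

We verify the hypotheses of Lemma C.1 conditionally on $\mathcal K$, on $\mathcal G$. Take $\pi$ to be the product of the uniform law of $b$ and the conditional law of $c$.

We have $|H|\le C|c\cdot\xi^\circ(e^{(3)})|/\sqrt d$, so each moment of $H$ under $P_\theta^{\otimes6}$ is bounded. Moreover,
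$$\int L^4dQ^{\otimes6}\le\Big(\int H^8dP_\theta^{\otimes6}\Big)^{1/2}\Big(\int\ell_\theta^7\,dQ\Big)^3\le C.$$
This proves (a).

Take as inner coordinates $h'^{(4)}$ and $(\omega_j^{(3)})_{j\ne i}$. They are independent of the other coordinates under $Q^{\otimes6}$, because $\Omega$ constrains only $h''$. With $y=\omega_i^{(4)}$ and $\tau=\tau^{(3)}$, the kernel factors as
$$L=a(\theta,\mathbf e^{\rm out})\;\Phi\big(b\cdot h'^{(4)}/\sqrt p\big)\;\Gamma(c,\omega^{(3)}),$$
where
$$a=Q_0(\Omega)^2\,\ell'(e^{(3)})\,\ell''(e^{(4)})\prod_{l\in\{1,2,5,6\}}\ell_\theta(e^{(l)}),\qquad\Phi(u)=\frac{(\eta f)(y-\sigma u)\,k(y,\sigma u)}{f(y)},$$
$$\Gamma(c,\omega)=\frac1{\sqrt d}\sum_{j\ne i}c_j(\omega_j+\tau c_j)\prod_{l\ne i}\frac{f(\omega_l+\tau c_l)}{f(\omega_l)}. \tag{16}$$
The integral of $\Gamma$ over $\omega$ is zero because $f$ is centered. This proves (b).

The function $\Phi$ vanishes if $|y|>T\sigma$. Otherwise it is smooth, with support and derivatives bounded uniformly in $y$. The factor $k$ makes $\Phi(u)e^{-u^2/2}$ a constant multiple of $(\eta f)(y-\sigma u)$. By (14), $\Phi$ is therefore orthogonal to the polynomials of degree less than $r$ under the standard Gaussian law.

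Let $\tilde\Phi$ and $\tilde\Gamma$ be the kernels of Lemmas E.1 and E.2, and put $\tilde L=a\tilde\Phi\tilde\Gamma$. For fixed $(y,\tau)$, these two kernels involve independent sets of variables. Their product is a tensor product, so
$$\|\Phi\Gamma-\tilde\Phi\tilde\Gamma\|_2\le Cd^{-1/2},\qquad\|\tilde\Phi\tilde\Gamma\|_{\rm op}\le Cd^{-(r+1)/2}.$$
For each $\theta$, the factor $a$ is independent of $(y,\tau)$ under $Q_{\rm out}$, and $\int a^2dQ_{\rm out}\le C$. Thus $\|L-\tilde L\|\le Cd^{-1/2}$. The Cauchy–Schwarz inequality in $\theta$ gives $\rho(o)\le C\|a(\cdot,o)\|_{L^2(\pi)}d^{-(r+1)/2}$. Hence (c) holds with
$$\alpha=Cd^{-1/2},\qquad\bar\rho=Cd^{-(r+1)/2}.$$

Put $\mathsf m(\theta)=n^{-1/2}\,\mathbb E\big[\,|\mathbb E[X\mid\mathcal S]|\ \big|\ \mathcal K,\theta\big]$. We may assume $\gamma\ge0$. Lemma C.1 and (12) give
$$\int\mathsf m\,d\pi\le d^{o(1)}\big(d^{-1/2}+d^{(\gamma-r-1)/2}+d^{1+\gamma-\beta/2}\big)=o(1).$$
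Burkholder's inequality, applied in each residue class modulo $6$, gives $\mathbb E[X^4\mid\mathcal K,\theta]\le Cn^2$. In particular, $\mathsf m\le C$.

It remains to pass from $\pi$ to the true conditional law of $\theta$. Its density with respect to $\pi$ is proportional to $f(w_{N,i}-B''_i\cdot g-s_N)$, where $s_N=\sigma b\cdot h'_{N-1}/\sqrt p$. This density is at most $e^{C|s_N|}/\int e^{-C|s_N|}d\pi$. By Hoeffding's inequality, its $L^2(\pi)$ norm is bounded on $\mathcal G$.

The Cauchy–Schwarz inequality now gives $\|\mathbb E[X\mid\mathcal S]\|_1=o(\sqrt n)$. Interpolating with the fourth moment gives $\|\mathbb E[X\mid\mathcal S]\|_2=o(\sqrt n)$. Together with (13) and (15), this proves (9).

### Part VI. Final result

Let $\hat w_i$ be the pooled prediction of $w_{N+1,i}$, and put $\hat Z_i=\sqrt{n/d}\,(\hat w_i-B_i\cdot h_N)$. This is a function of $(S,\mathcal C)$. The difference $\hat Z_i-Z_i$ is $\sqrt{n/d}$ times the prediction error in that coordinate.

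Let $[\cdot]_K$ denote clipping to $[-K,K]$. In the auxiliary model $\mathbb EZ_i^4\le C$, so $\|Z_i-[Z_i]_K\|_2\le C/K$. By (8) and (9),
$$\big\|[\hat Z_i]_K-[Z_i]_K\big\|_2\ge a_\delta-\frac CK-o(1),\qquad a_\delta=\frac{1-4\delta^2}{\sqrt{J_r}+(3\sqrt{\mathcal I}+8)\delta}.$$

The clipped squared error is bounded. Its expectation therefore changes by $o(1)$ when we restrict to $\mathcal E$, pass to the true model, restrict to bounded prompts and replace the pooled predictor by $\hat x$.

Clipping can only reduce an error, and $A\in\mathcal A_\kappa$ on $\mathcal E$. Summing over the $d'$ rows and then letting $K\to\infty$ gives
$$\liminf_{d\to\infty}\frac N{d^2}\mathcal R(\hat x)\ge(1-2\delta^2)\,a_\delta^2.$$
Letting $\delta\to0$ proves the first claim, including the case $J_1=0$.

For an arbitrary predictor, replace $S$ by the entire prompt. In place of (9), use $\|W\|_2^2=\mathcal I\sum_t\mathbb E(v\cdot\bar w_t)^2\le(1+o(1))\,nd\,\mathcal I$. The rest of the argument is unchanged. ∎

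## E Proofs of the kernel estimates

For a vector $b$ and an index set $V$, write $b_V=\prod_{l\in V}b_l$.

**Lemma E.1.** *Let $b$ be uniform on $\{\pm1\}^p$, $p\ge r$, and let $h$ be independent of $b$ with i.i.d. coordinates of density $f$. Let $G\sim\mathcal N(0,1)$. Suppose $\Phi\in C_c^\infty(\mathbb R)$ satisfies $\mathbb E[\Phi(G)G^j]=0$ for $0\le j<r$. Then there is a kernel $\tilde\Phi(b,h)$ with*
$$\|\Phi(b\cdot h/\sqrt p)-\tilde\Phi\|_2\le Cp^{-1/2},\qquad\|\tilde\Phi\|_{\rm op}\le Cp^{-r/2}.$$
*The constant depends only on $f$, $r$, and bounds on the support and $C^4$ norm of $\Phi$.*

*Proof.* Write $\Phi(u)=\int\hat\Phi(\lambda)e^{\mathrm i\lambda u}d\lambda$, and define
$$\tilde\Phi=\int\hat\Phi(\lambda)e^{-\lambda^2/2}\prod_l\Big(1+\frac{\mathrm i\lambda b_lh_l}{\sqrt p}\Big)d\lambda=\sum_Vq_{|V|}\,p^{-|V|/2}\,b_Vh_V.$$
Here $q_j=\mathbb E\Phi^{(j)}(G)=\mathbb E[\Phi(G)\mathrm{He}_j(G)]$, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. So $q_j=0$ for $j<r$, and $q_j^2\le Cj!$ for all $j$. The families $(b_V)$ and $(h_V)$ are orthonormal. Therefore
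$$\|\tilde\Phi\|_{\rm op}^2\le C\max_{r\le j\le p}\frac{j!}{p^j}=\frac{C\,r!}{p^r}.$$

For the error, put $Y=\lambda b_1h_1/\sqrt p$, a symmetric random variable. The squared $L^2$ distance between $e^{\mathrm i\lambda b\cdot h/\sqrt p}$ and $e^{-\lambda^2/2}\prod_l(1+\mathrm i\lambda b_lh_l/\sqrt p)$ equals
$$1+e^{-\lambda^2}(1+\lambda^2/p)^p-2e^{-\lambda^2/2}\big(\mathbb E[\cos Y+Y\sin Y]\big)^p.$$
Since $\cos y+y\sin y=1+y^2/2+O(y^4)$, this is $O(\lambda^4/p)$ when $\lambda^4\le p$. It is always at most $4$, so the same bound holds for all $\lambda$. Minkowski's inequality bounds the error by $Cp^{-1/2}\int\lambda^2|\hat\Phi(\lambda)|\,d\lambda$. ∎

**Lemma E.2.** *Let $(c_j)$ be at most $d$ independent centered variables with $|c_j|\le C_1$. Let $(\omega_j)$ be independent of them and i.i.d. with density $f$. Fix $|\tau|\le C_1/\sqrt d$, and define $\Gamma$ by (16). For large $d$, there is a kernel $\tilde\Gamma(c,\omega)$ with*
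$$\|\Gamma-\tilde\Gamma\|_2\le Cd^{-1/2},\qquad\|\tilde\Gamma\|_{\rm op}\le Cd^{-1/2}.$$

*Proof.* For complex $\lambda$ with $|\lambda|=1$, put
$$X_l=\Big(1+\frac{\lambda c_l(\omega_l+\tau c_l)}{\sqrt d}\Big)\frac{f(\omega_l+\tau c_l)}{f(\omega_l)}-1,\qquad Y_l=c_l\Big(\frac{\lambda\omega_l}{\sqrt d}-\tau\psi(\omega_l)\Big).$$
Then $\Gamma$ is the coefficient of $\lambda$ in $\prod_l(1+X_l)$. Let $\tilde\Gamma$ be the coefficient of $\lambda$ in $\prod_l(1+Y_l)$.

The pairs $(X_l,Y_l)$ are independent and centered. Uniformly in $\omega$ and $|a|\le1$, we have $f(\omega+a)/f(\omega)=1-a\psi(\omega)+O(a^2)$. Hence $\|X_l\|_2,\|Y_l\|_2\le Cd^{-1/2}$ and $\|X_l-Y_l\|_2\le C/d$. By orthogonality across index sets, and telescoping within each set,
$$\Big\|\prod_l(1+X_l)-\prod_l(1+Y_l)\Big\|_2^2=\sum_{V\ne\emptyset}\|X_V-Y_V\|_2^2\le\sum_{k\ge1}\frac{d^k}{k!}\,k^2\Big(\frac Cd\Big)^{k-1}\frac C{d^2}\le\frac{C'}d.$$
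Cauchy's coefficient formula gives the first bound.

For the second, expand
$$\tilde\Gamma=\sum_{V\ne\emptyset}c_V\,g_V(\omega),\qquad g_V=\frac1{\sqrt d}\sum_{j\in V}\omega_j\prod_{l\in V\setminus\{j\}}\big(-\tau\psi(\omega_l)\big).$$
The $c_V$ are orthogonal. So are the $g_V$, since $g_V$ depends only on the coordinates in $V$ and is centered in each of them. Therefore, for large $d$,
$$\|\tilde\Gamma\|_{\rm op}=\max_V\|c_V\|_2\|g_V\|_2\le d^{-1/2}\max_{k\ge1}k\,C_1^k\big(|\tau|\sqrt{\mathcal I}\big)^{k-1}\le Cd^{-1/2}.\qquad∎$$
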